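# The Minimax Value of Drift and Residual Structure in Online Multiple-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multiple-output regression methods learn two structures from a data stream: that of the coefficient changes and that of the residual errors. We determine what these structures are worth under squared loss. With $d$ inputs, $m$ outputs and $T$ rounds, we describe them by the $m\times m$ second-moment matrices $D$ of the coefficient changes and $R$ of the residuals, and we assume no independence. For every input sequence, we characterize exactly the minimax loss under positive definite bounds on the expectations of $R$ and $D$. We then give a streaming algorithm that knows neither these matrices nor the metric of the loss. On every stream with inputs of norm at most $1$, outputs of norm at most $Y\ge1$ and polynomially bounded parameters, its loss exceeds the minimax value, taken at $R$ and $D$ plus an inverse-polynomial ridge, by $O((m+d)Y^2\log^3T)$. It uses $\tilde O((m+d)^2)$ operations per round. Finally, consider locally isotropic unit-norm inputs, slow but non-negligible drift, and fixed positive definite shapes of $R$ and $D$. As the horizon and then the output bound grow, the minimax dynamic regret on individual streams is asymptotic to
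$$3\cdot2^{-2/3}\,d^{1/3}\min_{\text{orthonormal bases }(u_i)}\ \sum_{i=1}^m(u_i^\top Ru_i)^{2/3}(u_i^\top Du_i)^{1/3},$$
and the algorithm attains it. This minimum is the quantity that defines the measured Rényi divergence of order $2/3$. In this regime, structure lowers the regret if and only if $R$ and $D$ are not proportional, and the gain can be arbitrarily large already with two outputs.

## 1 Introduction

Many data streams carry several related outputs, such as the prices in a market or the readings of a sensor network. Their regression coefficients evolve together, and the errors of any simple model are correlated across outputs. The method MORES of Li et al. [1] is built on these two observations. It maintains a matrix $\Omega$ for the coefficient changes and a matrix $\Gamma$ for the residual errors, and its experiments indicate that both help. Its analysis, however, concerns a fixed true coefficient matrix. This leaves open how much the two structures can help on an evolving stream, which pair $(\Omega,\Gamma)$ should be used, and whether the full benefit can be obtained online.

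Existing theory for drifting regression does not answer these questions, because it measures drift by one number. Moroshko and Crammer [2] bound the regret in terms of the total squared drift. Koolen et al. [3] solve a penalized game without inputs. More recent bounds use a path length or a related scalar [4]–[7]. None of these guarantees records how the directions of drift are placed relative to the directions of the residuals.

In this paper we answer the three questions for structure on the output side, which is the structure that MORES models. The results have three parts.

First, we characterize the exact minimax loss of a learner who is told all inputs and given bounds on the two expected structure matrices (Theorem 2.1). Filters with two matrices $(\Omega,\Gamma)$ approach this value. The right matrices are the Lagrange multipliers of the two bounds.

Second, we remove this knowledge. For bounded inputs and outputs and polynomially bounded parameters, one algorithm comes within a polylogarithmic additive term of the minimax value, evaluated at the slightly regularized structure matrices of any comparison path (Theorem 2.3). This holds for all loss metrics at once. Although the filters depend nonlinearly on $(\Omega,\Gamma)$, all of them can be closely approximated by linear maps of the outputs of $O(\log^2T)$ fixed filters.

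Third, we prove matching lower bounds on bounded individual streams, for fixed positive definite shapes of the two matrices. For locally isotropic inputs and slow drift we obtain the formula in the abstract, although the matrices need not commute (Theorem 2.7). For periodic inputs that span the input space, the algorithm has asymptotically minimax average loss at every fixed level of drift (Theorem 2.8).

## 2 Online Multiple-Output Regression with Unknown Structure

On round $t=1,\dots,T$, the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R^m$, and receives $y_t\in\mathbb R^m$. Its loss is
$$\mathcal L=\sum_t\|y_t-\hat y_t\|_\Lambda^2,\qquad \|u\|_\Lambda^2=u^\top\Lambda u,$$
where the metric satisfies $0\prec\Lambda\preceq I$. Unmarked norms are Euclidean or operator norms.

A *path* is any sequence $P_0,\dots,P_T\in\mathbb R^{m\times d}$, and it may be chosen in hindsight. Its residuals are $r_t=y_t-P_tx_t$ and its coefficient changes are $\Delta_t=P_t-P_{t-1}$. Its two structure matrices, and the dynamic regret against it, are
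$$R=\sum_tr_tr_t^\top,\qquad D=\sum_t\Delta_t\Delta_t^\top,\qquad \mathrm{Reg}=\mathcal L-\operatorname{tr}(\Lambda R).$$

Our benchmark is the following game. Fix the inputs, $P_0$, $\Lambda$ and budgets $\bar R,\bar D\succ0$, all known to the learner. The adversary chooses any joint law of the outputs and the path with $\mathbb ER\preceq\bar R$ and $\mathbb ED\preceq\bar D$. Define
$$V(\bar R,\bar D)=\inf_{\text{learners}}\ \sup_{\text{laws}}\ \mathbb E\mathcal L .$$
The residuals may be biased, serially dependent and dependent on the drift, so misspecified models are included. Multiplying the outputs and the path by $\Lambda^{1/2}$ reduces any metric to $\Lambda=I$.

### 2.1 Objective Function

For $\Omega,\Gamma\succ0$, we apply the two Mahalanobis penalties of [1] to an entire path:
$$J=\sum_t\operatorname{tr}(\Delta_t^\top\Omega\Delta_t)+\sum_t\|r_t\|_\Gamma^2=\operatorname{tr}(\Omega D)+\operatorname{tr}(\Gamma R).$$

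Stack the $r_t$ and the columns of the $\Delta_t$ into one vector $\xi$. Put $\tilde y_t=y_t-P_0x_t$ and stack these into $\tilde y$. Then $\tilde y=M\xi$ for a matrix $M$ that depends only on the inputs. Moreover $J=\xi^\top N\xi$, where $N$ is block diagonal with blocks $\Gamma$ and $\Omega$. Direct calculation gives
$$C:=MN^{-1}M^\top=I_T\otimes\Gamma^{-1}+G\otimes\Omega^{-1},\qquad G_{st}=\min(s,t)\,x_s^\top x_t. \tag{1}$$

Factor $C=L\operatorname{diag}(S_1,\dots,S_T)L^\top$, with $L$ block lower triangular and identity blocks on its diagonal. Let $\mathrm{KF}(\Omega,\Gamma)$ be the Kalman filter that predicts by conditional means under the working model $\tilde y\sim\mathcal N(0,C)$. On any stream its errors are $e=L^{-1}\tilde y$. Hence we have the classical identity (see [8], [9])
$$\sum_te_t^\top S_t^{-1}e_t=\tilde y^\top C^{-1}\tilde y=\min_{\xi:\,M\xi=\tilde y}\xi^\top N\xi. \tag{2}$$

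Call $(\Omega,\Gamma)$ *admissible* if $S_t\preceq\Lambda^{-1}$ for all $t$. By (2), an admissible pair satisfies, on every stream and for every path starting at $P_0$,
$$\mathcal L(\mathrm{KF}(\Omega,\Gamma))\le\operatorname{tr}(\Gamma R)+\operatorname{tr}(\Omega D). \tag{3}$$
Schur complements are monotone, so increasing $\Omega$ or $\Gamma$ preserves admissibility.

**Theorem 2.1.** *For every input sequence, every metric and all $\bar R,\bar D\succ0$,*
$$V(\bar R,\bar D)=\inf\{\operatorname{tr}(\Gamma\bar R)+\operatorname{tr}(\Omega\bar D):(\Omega,\Gamma)\text{ admissible}\}.$$

*Proof.* The upper bound follows from (3).

For the lower bound, let $\mathcal Z$ be the set of matrices $Z\succeq0$ such that $\mathbb E\xi\xi^\top=Z$ meets both budgets. This set is compact and convex. The errors of a linear learner are $E\tilde y$, where $E$ is block lower triangular with identity diagonal. Its expected loss is
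$$\phi(E,Z)=\operatorname{tr}\big((I_T\otimes\Lambda)EMZM^\top E^\top\big).$$
If $\xi\sim\mathcal N(0,Z)$, conditional means are linear, so every learner has expected loss at least $\inf_E\phi(E,Z)$. The function $\phi$ is convex in $E$ and linear in $Z$. Sion's minimax theorem [10] gives
$$V\ge\sup_{Z}\inf_E\phi(E,Z)=\inf_E\max_{Z}\phi(E,Z). \tag{4}$$

Fix $E$. The inner maximum is a strictly feasible semidefinite program. By duality it equals the infimum of $\operatorname{tr}(\Gamma\bar R)+\operatorname{tr}(\Omega\bar D)$ over $\Omega,\Gamma\succeq0$ satisfying
$$M^\top E^\top(I_T\otimes\Lambda)EM\preceq N. \tag{5}$$
Adding a small multiple of $I$ shows that we may restrict to $\Omega,\Gamma\succ0$.

It remains to show that (5) implies admissibility. By (2) and (5), $\|E\tilde y\|^2_{I\otimes\Lambda}\le\tilde y^\top C^{-1}\tilde y$ for all $\tilde y$. Take $\tilde y=Le$, where the only nonzero block of $e$ is $e_t=u$. Block $t$ of $ELe$ is also $u$. Thus $u^\top\Lambda u\le u^\top S_t^{-1}u$ for all $u$ and $t$. ∎

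In particular, $V$ is monotone and positively homogeneous in $(\bar R,\bar D)$, and it does not depend on $P_0$.

### 2.2 Optimization Procedure

The best pair depends on the whole stream and on $\Lambda$. We avoid estimating it by combining filters with scalar parameters.

**Scalar filters.** For $q>0$ and any sequence of vectors $w_t$, start from $\Theta_1=0$ and $\Sigma_1=qI_d$, and set
$$\begin{gathered}f_t^q[w]=\Theta_tx_t,\qquad v_t=x_t^\top\Sigma_tx_t,\\ \Theta_{t+1}=\Theta_t+\frac{(w_t-\Theta_tx_t)x_t^\top\Sigma_t}{1+v_t},\qquad \Sigma_{t+1}=(\Sigma_t^{-1}+x_tx_t^\top)^{-1}+qI.\end{gathered}\tag{6}$$
This is the Kalman recursion for the covariance $I+qG$, applied to each coordinate of $w$. Its innovation variances are $1+v_t$. Let $G_{<t}$ be the leading block of $G$ of order $t-1$, and let $g_t=(G_{st})_{s<t}$. Gaussian conditioning gives
$$f_t^q[w]=\sum_{s<t}\big[(G_{<t}+q^{-1}I)^{-1}g_t\big]_s\,w_s. \tag{7}$$

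**Reduction of the matrix filters.** Write $\Gamma^{1/2}\Omega^{-1}\Gamma^{1/2}=\sum_i\theta_io_io_i^\top$ with orthonormal $o_i$, and put $\Pi_i=\Gamma^{-1/2}o_io_i^\top\Gamma^{1/2}$. By (1), the sequences $(o_i^\top\Gamma^{1/2}\tilde y_t)_t$ are independent under the working model, with covariances $I+\theta_iG$. Therefore $\mathrm{KF}(\Omega,\Gamma)$ predicts
$$P_0x_t+\sum_{i=1}^m\Pi_i\,f_t^{\theta_i}[\tilde y]. \tag{8}$$

**A fixed bank of filters.** The next lemma replaces the unknown $\theta_i$ by a fixed grid, with exponentially small error. It is a rational approximation of the kind studied in [11], [12].

**Lemma 2.2.** *Let $\nu\ge1$ be an integer and $q_j=e^{j/\nu}$ for integers $|j|\le\nu^2$. If $|\ln\theta|\le\nu-1$, there are reals $c_j(\theta)$ with $|c_j(\theta)|\le2e^{5\nu}$ such that*
$$\Big|\frac1{u+1/\theta}-\sum_j\frac{c_j(\theta)}{u+1/q_j}\Big|\le4^{-\nu}\theta\qquad\text{for all }u\ge0.$$

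*Proof.* Put $s=1/\theta$ and $s_j=1/q_j$. The claim is trivial if $s$ is one of the $s_j$. Otherwise let $b(u)=\prod_j(u-s_j)/(u+s_j)$. Since $b(s)b(-s)=1$, the rational function below has no pole at $-s$, and partial fractions give
$$\frac{1-b(s)b(u)}{u+s}=\sum_j\frac{c_j}{u+s_j},\qquad c_j=\frac{2s_jb(s)}{s-s_j}\prod_{k\ne j}\frac{s_j+s_k}{s_j-s_k}.$$

The approximation error is $b(s)b(u)/(u+s)$. For $u\ge0$, every factor of $b(u)$ has modulus at most $1$. At least $2\nu$ nodes satisfy $|\ln s-\ln s_j|\le1$, and each contributes a factor of modulus at most $\tanh(1/2)<1/2$ to $b(s)$. This proves the error bound.

Finally, $|b(s)|\le|s-s_j|/(s+s_j)$, so
$$|c_j|\le2\prod_{k\ge1}\coth^2\frac k{2\nu}\le2\exp\Big(2\nu\int_0^\infty\ln\coth\frac u2\,du\Big)=2e^{\pi^2\nu/2}.\qquad∎$$

We run the bank on the augmented outputs $w_t=(y_t;x_t)$, which accounts for the unknown $P_0$. Its predictions are then combined with matrix weights by the Vovk–Azoury–Warmuth forecaster [13], [14].

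> **Alg. 1. Stacked multiple-output regression for streams**
>
> **Input:** a scale parameter $\kappa\ge\max\{T,m,d,2\}$.
>
> **Initialize:** $\nu=\lceil28\log_2\kappa\rceil$; one filter (6) for each $q_j=e^{j/\nu}$, $|j|\le\nu^2$; $A=e^{-12\nu}I$; $B=0$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $x_t$. Stack $x_t$ and all $f_t^{q_j}[w]$ into a vector $z_t$.
> 2. Set $A\leftarrow A+z_tz_t^\top$ and predict $\hat y_t=BA^{-1}z_t$.
> 3. Receive $y_t$ and set $B\leftarrow B+y_tz_t^\top$.
> 4. Update every filter with $w_t=(y_t;x_t)$.

### 2.3 Theoretical Analysis

**Adaptation to the unknown structure.** For any path, write $R^+=R+\kappa^{-1}I$ and $D^+=D+\kappa^{-1}I$.

**Theorem 2.3.** *Suppose $\|x_t\|\le1$ and $\|y_t\|\le Y$ for all $t$, where $1\le Y\le\kappa$. Put $\rho=C_0(m+d)Y^2\log^3\kappa$, with $C_0$ a suitable absolute constant. The loss of Alg. 1 satisfies the following, simultaneously for all metrics $\Lambda$ and all $P_0$ with $\|P_0\|\le\kappa$.*

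*(a) $\mathcal L\le\mathcal L(\mathrm{KF}(\Omega,\Gamma))+\rho$ for all $\Omega,\Gamma$ with eigenvalues in $[\kappa^{-7},\kappa^7]$.*

*(b) $\mathcal L\le V(R^+,D^+)+\rho+3$ for every path starting at $P_0$ with $\|R\|,\|D\|\le\kappa$.*

*Proof.* (a) In (8) we have $\theta_i\in[\kappa^{-14},\kappa^{14}]$ and $\|\Pi_i\|\le\kappa^7$. Also $\|\tilde y_t\|\le2\kappa$ and $\|g_t\|\le T^{3/2}$. By (7), $\|f_t^q[w]\|\le qT^2\max_s\|w_s\|$ for every sequence $w$. Hence each error of $\mathrm{KF}(\Omega,\Gamma)$ has norm at most $\kappa^{27}$.

Since $\tilde y_t=[I,-P_0]w_t$, we can define a fixed matrix $W$ by
$$Wz_t=P_0x_t+\sum_j\Big(\sum_ic_j(\theta_i)\Pi_i\Big)[I,-P_0]\,f_t^{q_j}[w].$$
Apply Lemma 2.2 to the eigenvalues of $G_{<t}\succeq0$ in (7). It shows that $Wz_t$ differs from (8) by at most
$$m\,\kappa^7\cdot4^{-\nu}\kappa^{14}\,T^2\cdot2\kappa\le\kappa^{-30}.$$
Thus the total loss of the predictions $Wz_t$ exceeds that of the filter by at most $1$. Each block of $W$ has norm at most $e^{5\nu}\kappa^{11}$, so
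$$\|W\|_F^2\le(2\nu^2+2)\,m\,e^{10\nu}\kappa^{22}\le e^{12\nu}.$$

We use the following bound from [13], [14]. Let $A_t=\lambda I+\sum_{s\le t}z_sz_s^\top$. For arbitrary features and scalar labels $u_t$, the forecasts $\hat u_t=z_t^\top A_t^{-1}\sum_{s<t}u_sz_s$ satisfy, for every vector $h$,
$$\sum_t(u_t-\hat u_t)^2\le\sum_t(u_t-h^\top z_t)^2+\lambda\|h\|^2+\sum_tu_t^2\,z_t^\top A_t^{-1}z_t,$$
and $\sum_tz_t^\top A_t^{-1}z_t\le\ln\det(A_T/\lambda)$.

Each coordinate of $\Lambda^{1/2}\hat y_t$ is this forecast for the corresponding coordinate of $\Lambda^{1/2}y_t$, with $\lambda=e^{-12\nu}$. Summing over coordinates gives
$$\mathcal L\le\sum_t\|y_t-Wz_t\|_\Lambda^2+1+Y^2\ln\det(A_T/\lambda).$$
The dimension of $z_t$ is $O((m+d)\nu^2)$, and $\|z_t\|\le e^{O(\nu)}$. The logarithm is therefore $O((m+d)\nu^3)$, which proves (a).

(b) The pair $\Omega=2TI$, $\Gamma=2I$ is admissible, because $S_t\preceq C_{tt}\preceq I$. So $V(R^+,D^+)\le6\kappa^3$.

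By Theorem 2.1, choose an admissible pair with
$$\operatorname{tr}(\Gamma R^+)+\operatorname{tr}(\Omega D^+)\le V(R^+,D^+)+1.$$
Since $R^+,D^+\succeq\kappa^{-1}I$, both matrices of the pair have norm at most $7\kappa^4$. Add $\kappa^{-2}I$ to each. The pair stays admissible, its eigenvalues lie in $[\kappa^{-7},\kappa^7]$, and the right side of (3) grows by at most $2$. Now apply (a) and (3). ∎

**An explicit regret bound.** For $R,D\succeq0$, define
$$Q(R,D)=\min_{\text{orthonormal bases }(u_i)}\sum_i(u_i^\top Ru_i)^{2/3}(u_i^\top Du_i)^{1/3}.$$
For matrices of trace one, $-3\ln Q$ is the measured Rényi divergence of order $2/3$ [15]. Given $\delta>0$, put
$$\Phi(R,D)=3\cdot2^{-2/3}\,\delta^{-1/3}\,Q(\Lambda^{1/2}R\Lambda^{1/2},\Lambda^{1/2}D\Lambda^{1/2}).$$
When $\Lambda=I$ and $R,D\succ0$,
$$\Phi(R,D)=\min_{K\succ0}\big\{\operatorname{tr}(KR)+\delta^{-1}\operatorname{tr}(K^{-2}D)\big\}. \tag{9}$$
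This is [15, Lemma 3]. It follows by minimizing first over the eigenvalues of $K$ and then over its eigenvectors.

Call the inputs *$(n,\delta)$-exciting* if $\|x_t\|\le1$ and the average of $x_sx_s^\top$ over any $n$ consecutive rounds is $\succeq\delta I$. Here $n\le T$, and necessarily $\delta\le1$.

**Lemma 2.4.** *Let the inputs be $(n,\delta)$-exciting and let $\Lambda=I$. For every $K\succ0$, the pair $\Gamma=I+K$, $\Omega=\delta^{-1}(K^{-1}+4nI)^2$ is admissible.*

*Proof.* By diagonalizing $K$, it suffices to treat $m=1$ and $K=1/\ell$. Consider (6) with $q=\delta/(\ell+2n)^2$, and put $a=1/(\ell+n)$. We first show that $\Sigma_t\preceq aI$ implies $\Sigma_{t+n}\preceq aI$.

The recursion is monotone, so we may assume $\Sigma_t=aI$. For $t\le u<t+n$ we then have $\Sigma_u^{-1}+x_ux_u^\top\preceq(\ell+2n)I$. Consequently
$$\Sigma_{u+1}^{-1}\succeq\gamma^{-1}(\Sigma_u^{-1}+x_ux_u^\top),\qquad\gamma=1+\frac\delta{\ell+2n}.$$
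Iterating gives $\Sigma_{t+n}^{-1}\succeq\gamma^{-n}(\ell+n+n\delta)I$. This is $\succeq a^{-1}I$, because
$$n\ln\gamma\le\frac{n\delta}{\ell+n+n\delta}\le\ln\Big(1+\frac{n\delta}{\ell+n}\Big).$$

Now $\Sigma_1=qI\preceq aI$ and $\Sigma_{u+1}\preceq\Sigma_u+qI$. Hence, on every round,
$$v_t\le a+nq\le\bar v:=\frac{\ell+2n}{(\ell+n)^2}.$$
The pair $\Gamma_0=1+\bar v$, $\Omega_0=(1+\bar v)/q$ has $S_t=(1+v_t)/(1+\bar v)\le1$, so it is admissible. Finally, $\bar v\le1/\ell$ and $\bar v(\ell+2n)\le4$. These give $\Gamma_0\le1+1/\ell$ and $\Omega_0\le(\ell+4n)^2/\delta$. ∎

**Corollary 2.5.** *Under the assumptions of Theorem 2.3(b), if the inputs are $(n,\delta)$-exciting, then Alg. 1 satisfies*
$$\mathrm{Reg}\le\Big(\sqrt{\Phi(R^+,D^+)}+4n\sqrt{\operatorname{tr}(\Lambda D^+)/\delta}\Big)^2+\rho+4.$$

*Proof.* To bound $V$, reduce to $\Lambda=I$. Theorem 2.1 and Lemma 2.4 give
$$V(R^+,D^+)-\operatorname{tr}R^+\le\operatorname{tr}(KR^+)+\delta^{-1}\|(K^{-1}+4nI)(D^+)^{1/2}\|_F^2 .$$
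Take the minimizer in (9) and use Minkowski's inequality. Then apply Theorem 2.3(b) and $\operatorname{tr}(\Lambda R^+)\le\operatorname{tr}(\Lambda R)+1$. ∎

**Lower bounds on bounded streams.** The laws in Theorem 2.1 have unbounded outputs and meet the budgets only on average. We now show that Alg. 1 is also optimal when the outputs are bounded and the budgets hold for the individual stream.

**Lemma 2.6.** *Let $\Lambda=I$ and $y_t=\mu_t+\epsilon_t$. Suppose $\mu_t$ and $\hat y_t$ are predictable, and $(\epsilon_t)$ is a martingale difference sequence with $\|\epsilon_t\|\le\beta$. Then*
$$\Pr\Big(\mathcal L\le\sum_t\|\epsilon_t\|^2-a\Big)\le e^{-a/(2\beta^2)}\qquad\text{for all }a>0.$$

*Proof.* With $b_t=\mu_t-\hat y_t$, we have $\mathcal L-\sum_t\|\epsilon_t\|^2=\sum_t(\|b_t\|^2+2b_t^\top\epsilon_t)$. By Hoeffding's lemma, the conditional mean of $\exp(-(\|b_t\|^2+2b_t^\top\epsilon_t)/(2\beta^2))$ is at most $1$. Multiply over $t$ and apply Markov's inequality. ∎

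In the next theorem, $m,d,\delta,\Lambda$ and the shapes $R_0,D_0\succ0$ are fixed, while the inputs, $n$ and $\tau$ may depend on $T$. Call the inputs *balanced* if $\|x_t\|\in\{0,1\}$ and the average of $x_sx_s^\top$ over $n$ consecutive rounds tends to $\delta I$, uniformly in the position of the window. Cycling through the coordinate vectors is an example, with $\delta=1/d$.

**Theorem 2.7.** *Let the inputs be balanced, and suppose $n\tau\to0$ and $T\tau/\log^3T\to\infty$. Put $\bar R=TR_0$, $\bar D=T\tau^3D_0$ and $\Phi_T=\Phi(\bar R,\bar D)$.*

*(a) Fix $Y\ge1$. Alg. 1 with $\kappa=T^3$ has $\mathrm{Reg}\le(1+o(1))\Phi_T$, uniformly over streams with $\|y_t\|\le Y$ and paths with $\|P_0\|\le\kappa$, $R\preceq\bar R$ and $D\preceq\bar D$.*

*(b) For every $\varepsilon>0$ there is a constant $Y$ with the following property. For all large $T$ there are a random stream with $\|y_t\|\le Y$ and a random path with $P_0=0$ such that, for every learner, with probability $1-o(1)$,*
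$$R\preceq\bar R,\qquad D\preceq\bar D,\qquad\mathrm{Reg}\ge(1-\varepsilon)\Phi_T .$$
*The $o(1)$ is uniform over learners, which may be randomized and may know the inputs, the metric and the budgets.*

*Proof.* Note that $\tau\to0$ and $\Phi_T=T\tau\,\Phi(R_0,D_0)$.

(a) The inputs are $(n,(1-o(1))\delta)$-exciting. Moreover $R^+\preceq(1+o(1))\bar R$ and $D^+\preceq(1+o(1))\bar D$. Both $n^2\operatorname{tr}\bar D$ and $\rho$ are $o(T\tau)$. Apply Corollary 2.5 and the monotonicity of $\Phi$.

(b) Reduce to $\Lambda=I$ and fix $\eta\in(0,1)$. Implicit constants may depend on $\eta$ and on the fixed quantities.

*Step 1: the optimal gain.* Let $K_0$ minimize (9) for $(R_0,D_0)$. Then $K=\tau K_0$ minimizes (9) for $(\bar R,\bar D)$. The first-order condition is
$$\delta\bar R=K^{-1}\bar DK^{-2}+K^{-2}\bar DK^{-1}.$$
With $X=\delta^{-2}K^{-2}\bar DK^{-2}$, it yields
$$\delta(KX+XK)=\bar R,\qquad\Phi_T=\tfrac32\operatorname{tr}(K\bar R). \tag{10}$$

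*Step 2: the stream and the path.* Let $\mathcal A=\{t>T/2:\|x_t\|=1\}$. Balancedness and $n=o(T)$ give $|\mathcal A|=\Theta(T)$. Let the $\sigma_t$ be independent and uniform on $\{\pm1\}^m$. Put $\epsilon_t=(T/|\mathcal A|)^{1/2}R_0^{1/2}\sigma_t$ for $t\in\mathcal A$, and $\epsilon_t=0$ otherwise. Then $\|\epsilon_t\|=O(1)$ and $\mathbb E\sum_t\epsilon_t\epsilon_t^\top=\bar R$.

Define a forward and a backward recursion by
$$\begin{aligned}F_1&=0,&F_{t+1}&=(I-\eta\delta K)F_t+K\epsilon_tx_t^\top,\\ H_{T+1}&=0,&H_t&=(I-\delta K)H_{t+1}+K\epsilon_tx_t^\top.\end{aligned}$$
Set $y_t=F_tx_t+\epsilon_t$, $P_0=0$, and $P_t=F_t+H_t$ for $t\ge1$. The terms $K\epsilon_tx_t^\top$ cancel in the coefficient changes:
$$r_t=\epsilon_t-H_tx_t,\qquad\Delta_{t+1}=\delta K(H_{t+1}-\eta F_t),\qquad\Delta_1=H_1. \tag{11}$$

The sums $\sum_{j\ge0}\|(I-\delta K)^jK\|$ and $\sum_{j\ge0}\|(I-\eta\delta K)^jK\|$ are $O(1)$. Hence the outputs are bounded by a constant. Since $\epsilon_t=0$ for $t\le T/2$, we also have $\|H_1\|=O(e^{-cT\tau})$ for some $c>0$. Thus $\|\Delta_1\|^2=o(T\tau^3)$.

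*Step 3: the expected drift.* Independence of the $\epsilon_t$ gives
$$\sum_t\mathbb EH_tH_t^\top\preceq K\sum_{j\ge0}(I-\delta K)^j\bar R(I-\delta K)^jK\preceq(1+o(1))KXK.$$
For the last inequality, work in an eigenbasis of $K$, with eigenvalues $k_a$. The inner sum has entries $\bar R_{ab}/(\delta(k_a+k_b)-\delta^2k_ak_b)$. By (10) these equal $(1+O(\tau))X_{ab}$, and $X$ is a multiple of a fixed positive definite matrix.

In the same way, $\sum_t\mathbb EF_tF_t^\top\preceq(1+o(1))\eta^{-1}KXK$. The matrices $F_t$ and $H_{t+1}$ are independent and centered. So (11) gives
$$\mathbb ED\preceq(1+\eta+o(1))\,\delta^2K^2XK^2=(1+\eta+o(1))\bar D. \tag{12}$$

*Step 4: the expected advantage of the path.* Let
$$U=\sum_t\|\epsilon_t\|^2-\operatorname{tr}R=2\sum_t\epsilon_t^\top H_tx_t-\sum_t\|H_tx_t\|^2 .$$
We have $\mathbb E\sum_t\epsilon_t^\top H_tx_t=\operatorname{tr}(K\bar R)$. In the eigenbasis of $K$,
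$$\mathbb E\sum_t\|H_tx_t\|^2=\sum_{s,a}k_a^2\,\mathbb E\epsilon_{s,a}^2\sum_{t\le s}(1-\delta k_a)^{2(s-t)}(x_s^\top x_t)^2 .$$
Split the last sum into windows of length $n$, going backward from $s$. By balancedness and $n\tau\to0$, it is at most
$$\frac{(1+o(1))\,\delta n}{1-(1-\delta k_a)^{2n}}=\frac{1+o(1)}{2k_a}.$$
Hence $\mathbb E\sum_t\|H_tx_t\|^2\le(\frac12+o(1))\operatorname{tr}(K\bar R)$. By (10),
$$\mathbb EU\ge(1-o(1))\Phi_T. \tag{13}$$

*Step 5: concentration.* Let $\sigma$ be the vector of all signs. For any linear maps $B_1,B_2$ into the same Euclidean space,
$$\operatorname{Var}\langle B_1\sigma,B_2\sigma\rangle\le2\|B_1^\top B_2\|_F^2\le2\|B_1\|^2\,\mathbb E\|B_2\sigma\|^2 .$$
By Young's convolution inequality and Step 2, the maps from $\sigma$ to $(\epsilon_t)_t$, $(F_t)_t$ and $(H_t)_t$ have operator norm $O(1)$. By Step 3, the last two have mean square $O(T\tau)$.

It follows that $U$ and every entry of $\tau^{-2}\sum_{t\ge2}\Delta_t\Delta_t^\top$ have variance $O(T\tau)$. With probability $1-o(1)$ they are therefore within $o(T\tau)$ of their means. Also, in probability, $\sum_t\epsilon_t\epsilon_t^\top=\bar R+o(T)$ and $\sum_t\|H_tx_t\|^2=o(T)$, so $R=\bar R+o(T)$.

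Lemma 2.6, with $\mu_t=F_tx_t$, gives $\mathrm{Reg}\ge U-\sqrt{T\tau}$ with probability $1-o(1)$. Together with (12) and (13), we obtain, with probability $1-o(1)$,
$$R\preceq(1+2\eta)\bar R,\qquad D\preceq(1+2\eta)\bar D,\qquad\mathrm{Reg}\ge(1-\eta)\Phi_T .$$
Run the construction with both budgets divided by $1+2\eta$, and take $\eta=\min\{\varepsilon,1\}/3$. ∎

The next theorem does not require slow drift.

**Theorem 2.8.** *Let the inputs be periodic, have norm at most $1$, and span $\mathbb R^d$. Fix $\Lambda$ and $R_0,D_0\succ0$. Then $V(TR_0,TD_0)/T$, computed for horizon $T$, converges to a finite limit $v_\infty$. Let $\mathcal S_T(Y)$ be the set of streams with $\|y_t\|\le Y$ that admit a path with $P_0=0$, $R\preceq TR_0$ and $D\preceq TD_0$.*

*(a) For fixed $Y\ge1$, Alg. 1 with $\kappa=T^3$ has $\mathcal L\le(v_\infty+o(1))T$ on $\mathcal S_T(Y)$.*

*(b) For every $\varepsilon>0$ there is $Y$ such that, for all large $T$, every deterministic learner has $\mathcal L\ge(v_\infty-\varepsilon)T$ on some stream in $\mathcal S_T(Y)$.*

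*Proof.* The admissible set shrinks as $T$ grows, so the ratio is nondecreasing by Theorem 2.1. Periodic spanning inputs are exciting, so the ratio is bounded by Lemma 2.4. Part (a) now follows from Theorem 2.3(b).

For (b), reduce to $\Lambda=I$. Choose a multiple $T_0$ of the period for which the ratio exceeds $v_\infty-\varepsilon/2$. The proof of Theorem 2.1 shows that (4) is an equality. So there is a centered Gaussian $\xi$ for $T_0$ rounds that meets the budgets on average and whose output innovations have total variance above $(v_\infty-\varepsilon/2)T_0$.

Apply Gram–Schmidt to $y_1,\dots,y_{T_0}$ in order, and then to $\xi$. This writes $\xi$ as a linear function of independent standard Gaussians. Replace these by independent signs. The result is a bounded block with the same second moments. In it, $y_t$ is a function of earlier signs plus a fresh centered term $\epsilon_t$ with the covariance of the original innovation.

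Concatenate independent copies of this block. Let $U_b$ be the total coefficient change of copy $b$. Add an offset $O_b$ to the path of that copy, and $O_bx_t$ to its outputs, where
$$O_1=0,\qquad O_{b+1}=(1-\eta)(O_b+U_b).$$
The offsets are $O(1/\eta)$, so the outputs are bounded. The only additional coefficient change is $-\eta(O_b+U_b)$, at the start of the next block. Since the $U_b$ are independent and centered, its mean square is $O(\eta)$, with a constant independent of $\eta$. With probability at least $1/2$, the total squared size of these additions is $O(\eta T)$.

Combine this with the law of large numbers, the Cauchy–Schwarz inequality and Lemma 2.6. With positive probability,
$$R\preceq(1+o(1))TR_0,\qquad D\preceq(1+O(\sqrt\eta)+o(1))TD_0,\qquad\mathcal L\ge(v_\infty-\varepsilon/2-o(1))T.$$
An incomplete last block contributes only $O(1)$. Taking $\eta$ small and scaling the construction down slightly proves (b). ∎

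### 2.4 Time Complexity Analysis

Each of the $O(\log^2\kappa)$ filters takes $O(d(m+d))$ operations per round. The feature dimension is $p=O((m+d)\log^2\kappa)$, and $A^{-1}$ is maintained by rank-one updates in $O(p^2)$ operations. The time per round and the memory are therefore $O((m+d)^2\log^4\kappa)$, and no sample is stored. For comparison, [1] reports $O(m^3+md^2)$ time per round. These counts assume exact arithmetic. We have not optimized the constants, which are large.

## 3 Examples

The following three cases, all with $\Lambda=I$, show what the results say about the use of structure.

### 3.1 When Structure Helps

Hölder's inequality gives
$$Q(R_0,D_0)\le(\operatorname{tr}R_0)^{2/3}(\operatorname{tr}D_0)^{1/3}.$$
The right side is what one obtains from the total residual and the total drift alone. Equality requires equality in Hölder's inequality in every basis. This means that $u^\top R_0u/u^\top D_0u$ is constant, that is, $R_0$ and $D_0$ are proportional.

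Thus, in the regime of Theorem 2.7, the benefit comes from the mismatch between the two structures. If one shape is fixed and the other is constrained only in trace, the worst case makes them proportional and there is no gain.

### 3.2 Two Correlated Outputs

For $0<c<1$, let
$$R_0=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad D_0=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.$$
The trace bound equals $2$. So does the bound from the coordinate basis, which corresponds to treating each output separately. The basis $(1,\pm1)/\sqrt2$ gives
$$Q(R_0,D_0)\le(1+c)^{2/3}(1-c)^{1/3}+(1-c)^{2/3}(1+c)^{1/3},$$
which tends to $0$ as $c\to1$. Alg. 1 obtains this improvement without knowing $c$ or the basis.

### 3.3 Singular Structure

Positive definiteness cannot be dropped from Theorem 2.7(b). Take $d=1$, $x_t=1$, $m=2$, $R_0=aa^\top$ and $D_0=bb^\top$, where the unit vectors $a,b$ are neither parallel nor orthogonal. Then $Q(R_0,D_0)>0$, so $\Phi_T$ has order $T\tau$.

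Let $\Pi$ be the projection onto $b$ along $a$. The prediction $P_0+\Pi(y_{t-1}-P_0)$, with $y_0=P_0$ and $r_0=0$, has error
$$r_t+\Delta_t-\Pi r_{t-1}+(I-\Pi)(P_{t-1}-P_0).$$
Under the budgets $(R^+,D^+)$, the last two terms have expected total squared norm $O(T^2/\kappa)$. Hence
$$\sqrt{V(R^+,D^+)}\le\sqrt{\operatorname{tr}R^+}+\sqrt{\operatorname{tr}D^+}+O(T/\sqrt\kappa).$$
With $\kappa=T^3$ and bounded outputs, Theorem 2.3 shows that Alg. 1 has regret $O(T\tau^{3/2}+\log^3T)=o(T\tau)$. Here the algorithm improves even the order of the regret, by exploiting an oblique decomposition of the outputs.

## 4 Related Work

We discuss three lines of work and the sources of our tools.

**Online regression under drift:** The closest regret bound is that of Moroshko and Crammer [2]. For one output and a tuned parameter, its drift term has order $T^{2/3}D^{1/3}$. Koolen et al. [3] find the minimax strategy for predicting vectors without inputs, with a given temporal penalty that treats all output directions alike. Discounting [4], reduction to kernel regression [5], and methods for exp-concave losses [6], [7] give adaptive bounds in terms of scalar measures of variation. These regression bounds do not require excitation, and several use a different drift budget, so our results do not subsume them. Our contribution is the sharp joint dependence on the two structure matrices, together with adaptation to both.

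**Learning output structure:** Our question and the two penalties come from MORES [1]. We do not analyze its update rule or use its convergence analysis. Task relationships are also learned online in [16], [17]. Linear recombination of the predictions for several outputs goes back at least to Breiman and Friedman [18].

**Robust and adaptive filtering:** Identity (2) and the passage to a worst-case bound are classical in $H^\infty$ estimation [8]; see [9] for the regression form. Minimax filtering with uncertain second moments appears in [19], and the proof of Theorem 2.1 uses standard duality in that tradition. Replacing a nonconvex filter class by a linear one is the idea behind spectral filtering [20]. Adjakossa et al. [21] aggregate a finite collection of Kalman recursions. Pai and Zheng [22] obtain polylogarithmic regret against strongly stable fixed-gain predictors of time-invariant systems, with polynomial dependence on the inverse stability margin. Theorem 2.3(a) concerns a different class, a continuum of time-varying filters, and holds for arbitrary bounded inputs without a stability margin. The quantity $Q$ and formula (9) come from quantum information theory [15]. We know of no earlier connection between them and regression regret.

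## 5 Conclusions

We characterized the minimax loss of multiple-output regression under bounds on the expected drift and residual matrices. We also gave a streaming algorithm that, on bounded streams, reaches this value at slightly regularized matrices up to a polylogarithmic term. For positive definite shapes, the algorithm is asymptotically minimax on bounded individual streams in two settings: periodic spanning inputs at any fixed drift level, and balanced inputs with slow drift. In the second setting, the value of the two structures is given by their measured Rényi divergence of order $2/3$. The best order of the additive term, and the corresponding theory for structure on the input side, are not settled here.
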